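# A Short Proof of the Guarantees for Differentially Private Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization is often run on sensitive validation data, which its outputs can expose. Kusner, Gardner, Garnett and Weinberger (2015) gave an algorithm that releases the tuned hyper-parameters and the best validation gain, with privacy and utility guarantees under a Gaussian process (GP) assumption. Their analysis rests on the regret theory of upper-confidence-bound search. We prove the guarantees directly. For the hyper-parameters, Jensen's inequality and one union bound suffice, and give smaller bounds that hold for any acquisition rule. For the validation gain, one lower bound on the best observation yields both privacy and utility. This closes a gap in the original sensitivity proof without changing its constants. The only statement we amend is the utility bound for the gain, which omits a factor of the noise level and is false without it when that level exceeds one.

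## 1. Introduction

A hospital that tunes a classifier on patient records may wish to publish the chosen hyper-parameters and the accuracy they achieve. Both depend on the records. Kusner et al. (2015) protect them by running Bayesian optimization as usual and randomizing only these two outputs. Their main result, in Section 3 of their paper, bounds the sensitivity of each output and deduces privacy and utility guarantees.

Their proofs compare each run of the optimizer with its true objective, and then compare the objectives of two neighboring datasets. This uses the confidence lemma, the one-step regret lemma and the cumulative regret theorem of Srinivas et al. (2010).

For the hyper-parameters, none of these comparisons is needed. The score being privatized is a posterior mean. A posterior mean is a conditional expectation, so it inherits the Gaussian tail bound of the prior, however the samples were chosen.

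The contributions of this note are:

- Proofs of a few lines for the hyper-parameter guarantees. The resulting bounds do not depend on the number of rounds, the noise level or the dataset kernel.
- A self-contained proof of the guarantees for the validation gain, with no appeal to a regret theorem.
- A repair of the original sensitivity argument for the gain, which treats a maximum of many noise variables as a single Gaussian.

Theorems 1–4 and Corollaries 1–2 carry the same numbers as their counterparts in Kusner et al. (2015), arXiv version.

## 2. Background

A validation set $\mathcal V$ determines a gain $f\colon\Lambda\to\mathbb R$ on a finite set of $N=|\Lambda|$ hyper-parameter settings. Write $f^*=\max_\lambda f(\lambda)$. Primes mark the corresponding quantities for a neighboring dataset $\mathcal V'$, which differs from $\mathcal V$ in one record. Throughout, $T\ge1$, $\epsilon>0$, $0<\delta<1$ and $a\ge0$.

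**Setting.** We work in the model of Kusner et al., with its normalization and independence conventions written out.

**Assumption 1.** *The gain functions form a centered Gaussian process with covariance $k_1(\mathcal V,\mathcal V')\,k_2(\lambda,\lambda')$, where both kernels equal $1$ on the diagonal. Round $t$ observes $v_t=f(\lambda_t)+\alpha_t$. The noise variables $\alpha_t,\alpha'_t\sim\mathcal N(0,\sigma^2)$ are independent of one another and of the gain functions.*

**Bayesian optimization.** Let $H_t$ be the history of one run through round $t$. The point $\lambda_t$ is determined by $H_{t-1}$, so its selection contributes no factor to the likelihood. Given $H_t$, the value $f(\lambda)$ is therefore Gaussian with the usual mean and variance (Rasmussen & Williams, 2006):

$$
\begin{aligned}
\mu_t(\lambda)&=\mathbb E[f(\lambda)\mid H_t]=\mathbf k_t^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf v_t,\\
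\sigma_t^2(\lambda)&=1-\mathbf k_t^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t\le1 .
\end{aligned}
\tag{1}
$$

Here $\mathbf K_t=[k_2(\lambda_i,\lambda_j)]_{i,j\le t}$, $\mathbf k_t=[k_2(\lambda_i,\lambda)]_{i\le t}$ and $\mathbf v_t=[v_i]_{i\le t}$. The maximum information gain $\gamma_T$ is the largest value of $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_T)$ over all sequences of $T$ points.

### 2.1 Differential privacy

The guarantees of Kusner et al. concern a fixed neighboring pair, and their probabilities include the draw of the GP. We prove them in the following form. Let $P$ and $P'$ be the distributions of an output given the completed runs on $\mathcal V$ and $\mathcal V'$.

**Definition 1.** *An output is **$(\epsilon,\delta)$-private under the prior** if, for each neighboring pair, with probability at least $1-\delta$ over the two runs,*

$$
e^{-\epsilon}P'(S)\le P(S)\le e^{\epsilon}P'(S)\qquad\text{for all measurable }S .
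$$

Taking expectations gives

$$
\Pr[\mathcal A(\mathcal V)\in S]\le e^\epsilon\Pr[\mathcal A(\mathcal V')\in S]+\delta
$$

for the algorithm $\mathcal A$ producing that output. This is the differential privacy inequality asserted by Kusner et al. Like theirs, it is a statement under Assumption 1, and does not cover a worst-case gain function.

## 3. With observation noise

Let $\sigma>0$. The algorithm uses the constants

$$
\beta_t=2\log\frac{Nt^2\pi^2}{3\delta},\qquad
c=2\sqrt{(1-\rho)\log\frac{3N}{\delta}},\qquad
q=\sigma\sqrt{4\log\frac3\delta},
$$

$$
C_1=\frac{8}{\log(1+\sigma^{-2})},\qquad
R=\sqrt{\frac{C_1\beta_T\gamma_T}{T}},\qquad
\Delta=2\sqrt{\beta_{T+1}}+c .
$$

Here $\rho=k_1(\mathcal V,\mathcal V')$. Any fixed lower bound on this value over neighboring pairs serves equally well.

> **Algorithm 1** (Kusner et al., 2015)
>
> 1. For $t=1,\dots,T$, choose $\lambda_t$ to maximize $\mu_{t-1}(\lambda)+\sqrt{\beta_t}\,\sigma_{t-1}(\lambda)$, breaking ties by a fixed rule, and observe $v_t$.
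> 2. Draw $\tilde\lambda$ with probability proportional to $\exp\bigl(\epsilon\mu_T(\lambda)/(2\Delta)\bigr)$.
> 3. Set $v^*=\max_{t\le T}v_t$ and $\tilde v=v^*+\theta$, where $\theta$ is independent Laplace noise of scale $(R+c+q)/\epsilon$.
> 4. Return $\tilde\lambda$ and $\tilde v$.

Step 2 is the exponential mechanism (McSherry & Talwar, 2007), and step 3 is the Laplace mechanism (Dwork et al., 2006). Corollaries 1 and 2 use their standard analyses.

### 3.1 Private near-maximum hyper-parameters

We bound the sensitivity of $\mu_T$, deduce privacy, and then obtain utility from the same estimate. Put

$$
B=\sqrt{2\log(2N/\delta)} .
$$

Since $2<\pi^2/3$, we have $B<\sqrt{\beta_t}$ for all $t\ge1$. Call $X$ *sub-Gaussian* if $\mathbb Ee^{xX}\le e^{x^2/2}$ for all real $x$. For such $X$, Markov's inequality gives

$$
\Pr[X>B]\le e^{-B^2}\,\mathbb Ee^{BX}\le\frac{\delta}{2N}. \tag{2}
$$

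**Global sensitivity.** The original bound is $\Delta$. We obtain a smaller one.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$,*

$$
\max_{\lambda\in\Lambda}|\mu'_T(\lambda)-\mu_T(\lambda)|\le2B\le2\sqrt{\beta_{T+1}}+c .
$$

*Proof.* Since $\mu_T(\lambda)=\mathbb E[f(\lambda)\mid H_T]$ and $f(\lambda)\sim\mathcal N(0,1)$, Jensen's inequality gives

$$
\mathbb Ee^{x\mu_T(\lambda)}\le\mathbb Ee^{xf(\lambda)}=e^{x^2/2}. \tag{3}
$$

The same holds for $\mu'_T(\lambda)$. By convexity of the exponential, an average of two sub-Gaussian variables is sub-Gaussian, whatever their dependence. Apply (2) to the $2N$ variables $\pm\frac12\bigl(\mu'_T(\lambda)-\mu_T(\lambda)\bigr)$ and take a union bound. ∎

**Corollary 1.** *Under Assumption 1, $\tilde\lambda$ is $(\epsilon,\delta)$-private under the prior.*

*Proof.* On the event of Theorem 1, each weight in step 2 differs between the two runs by a factor of at most $e^{\epsilon/2}$. So does the sum of the weights. Each probability therefore differs by a factor of at most $e^\epsilon$. ∎

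Inequality (3) also gives the utility guarantee.

**Theorem 2.** *Under Assumption 1, $\mu_T(\tilde\lambda)\ge f^*-2B$ with probability at least $1-\delta$. In particular, with probability at least $1-(\delta+e^{-a})$,*

$$
\mu_T(\tilde\lambda)\ge f^*-2\sqrt{\beta_T}-q-\frac{2\Delta}{\epsilon}(\log N+a).
$$

*Proof.* The $2N$ variables $f(\lambda)$ and $-\mu_T(\lambda)$ are sub-Gaussian by (3). By (2), all of them are at most $B$ with probability at least $1-\delta$. On that event $f^*-\mu_T(\tilde\lambda)\le2B$. ∎

The displayed inequality is the original statement. Our proof does not use how $\lambda_1,\dots,\lambda_T$ or $\tilde\lambda$ were chosen. That inequality thus reflects the scale of the prior, and does not by itself certify a successful search.

### 3.2 Private near-maximum validation gain

Here the search rule matters, because $R$ tends to zero as $T$ grows. The original sensitivity proof bounds $2\max_t|\alpha_t|$ by $q$. That step fails for large $T$, since the maximum grows like $\sigma\sqrt{2\log T}$ while $q$ stays fixed. We show instead that noise raises the best observation by nearly the same amount in both runs.

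In one direction it is immediate that

$$
v^*\le f^*+\max_{t\le T}\alpha_t . \tag{4}
$$

Lemma 1 below is the matching lower bound. Sensitivity and utility both follow from this pair.

Let $\varphi$ and $Q$ be the standard normal density and upper tail. The function $e^{z^2/2}Q(z)=\int_0^\infty e^{-zx}\varphi(x)\,dx$ is decreasing. It equals $\frac12$ at $0$, and at $\sqrt{2\log3}$ it is less than $3Q(1.48)<0.21$. Hence $Q(z)\le\frac12e^{-z^2/2}$ for $z\ge0$, and

$$
Q(z)\le\kappa e^{-z^2/2}\quad\text{for }z\ge\sqrt{2\log3},\qquad\text{where }\kappa=0.21 . \tag{5}
$$

**Lemma 1.** *Let $m=\lceil T/3\rceil$. There are independent standard normal variables $Z_1,\dots,Z_m$, determined by $H_T$, such that with probability at least $1-\frac56\kappa\delta$,*

$$
v^*\ge f^*-R+\sigma\max_{j\le m}Z_j .
$$

*Proof.* We find $m$ rounds of small posterior variance and take their standardized prediction errors.

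Write $s_t=\sigma_{t-1}(\lambda_t)\le1$. By (1), the numbers $\sigma^2+s_t^2$ are the successive Schur complements of $\mathbf K_T+\sigma^2\mathbf I$, so their product is its determinant. With concavity of the logarithm, this gives

$$
\log(1+\sigma^{-2})\sum_t s_t^2\le\sum_t\log(1+\sigma^{-2}s_t^2)\le2\gamma_T .
$$

Thus $\sum_t\beta_Ts_t^2\le TR^2/4$. Call round $t$ *good* if

$$
(1+m^{-1/2})\sqrt{\beta_T}\,s_t\le R .
$$

Fewer than $\frac T4(1+m^{-1/2})^2\le\frac{T(m+1)}{2m}$ rounds can fail to be good. So more than $\frac{T(m-1)}{2m}$ rounds are good. This last number is at least $m-1$, because $m=1$ or $T\ge2m$. Let $\tau_1<\dots<\tau_m$ be the first $m$ good rounds.

Given $H_{t-1}$, the variable

$$
\xi_t=\frac{v_t-\mu_{t-1}(\lambda_t)}{\sqrt{\sigma^2+s_t^2}}
$$

is standard normal. Set $Z_j=\xi_{\tau_j}$. The history $H_{t-1}$ determines whether $\tau_j=t$, and on that event it also determines $Z_1,\dots,Z_{j-1}$. Hence the $Z_j$ are independent standard normals. Let $Z$ be their maximum and $\bar Z$ their mean.

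By (1) and (5), each inequality $f(\lambda)\le\mu_{t-1}(\lambda)+\sqrt{\beta_t}\,\sigma_{t-1}(\lambda)$ fails with probability at most $3\kappa\delta/(N\pi^2t^2)$. Sum over $\lambda$ and $t$ and use the choice of $\lambda_t$. Except with probability $\kappa\delta/2$, we get

$$
\mu_{t-1}(\lambda_t)\ge f^*-\sqrt{\beta_T}\,s_t\qquad\text{for all }t\le T .
$$

Also $Z\ge\bar Z\ge-\sqrt{\beta_T/m}$, except with probability $Q(\sqrt{\beta_T})\le\kappa\delta/3$.

Suppose both events hold, and take the round $t=\tau_j$ with $Z_j=Z$. Since $0\le\sqrt{\sigma^2+s_t^2}-\sigma\le s_t$,

$$
v_t=\mu_{t-1}(\lambda_t)+\sqrt{\sigma^2+s_t^2}\,Z
\ \ge\ f^*-\sqrt{\beta_T}\,s_t+\sigma Z-\sqrt{\beta_T/m}\,s_t
\ \ge\ f^*-R+\sigma Z .\qquad\blacksquare
$$

**Global sensitivity.** We apply Lemma 1 to one run and (4) to the other.

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$,*

$$
\Bigl|\max_{t\le T}v'_t-\max_{t\le T}v_t\Bigr|\le R+c+q .
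$$

*Proof.* Keep the notation $Z,\bar Z$. Except with probability $\frac56\kappa\delta$,

$$
\max_t v'_t-\max_t v_t\le R+\max_\lambda\bigl(f'(\lambda)-f(\lambda)\bigr)+\max_t(\alpha'_t-\sigma Z). \tag{6}
$$

Each $f'(\lambda)-f(\lambda)$ is centered Gaussian with variance at most $2(1-\rho)$. By (5), the middle term on the right exceeds $c$ with probability at most $\kappa\delta/3$.

For the last term, fix $t$ and put $G=\alpha'_t/\sigma-\bar Z$ and $D=Z-\bar Z\ge0$. These are independent, because a Gaussian sample mean is independent of the residuals and $\alpha'_t$ is independent of $H_T$. We have $G\sim\mathcal N(0,2/r)$ with $r=2m/(m+1)\ge1$. Moreover $\Pr[G>D]=1/(m+1)$, the chance that $\alpha'_t/\sigma$ is the largest of $m+1$ independent standard normals.

The normal tail is log-concave, so $Q(x+y)\le2Q(x)Q(y)$ for $x,y\ge0$. Conditioning on $D$ and using (5),

$$
\Pr[\alpha'_t-\sigma Z>q]=\Pr[G>D+q/\sigma]
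\le2\Pr[G>D]\,\Pr[G>q/\sigma]
\le\frac{2\kappa}{m+1}\Bigl(\frac\delta3\Bigr)^{r}.
$$

The sum over the $T\le3m$ rounds is at most $\kappa\delta\,r\,3^{1-r}\le\kappa\delta$, since $r\le e^{r-1}$.

Thus the left side of (6) exceeds $R+c+q$ with probability at most $(\frac56+\frac13+1)\kappa\delta<\delta/2$. Exchanging the two runs completes the proof. ∎

**Corollary 2.** *Under Assumption 1, $\tilde v$ is $(\epsilon,\delta)$-private under the prior.*

*Proof.* Shifting a Laplace density of scale $(R+c+q)/\epsilon$ by at most $R+c+q$ changes it pointwise by a factor of at most $e^\epsilon$. Apply Theorem 3. ∎

The same two bounds place $\tilde v$ near the optimum.

**Theorem 4.** *Under Assumption 1, with probability at least $1-(\delta+e^{-a})$,*

$$
|\tilde v-f^*|\le\sigma\sqrt{2\log(2T/\delta)}+R+\frac{a(R+c+q)}{\epsilon}.
$$

*Proof.* Let $w=\sigma\sqrt{2\log(2T/\delta)}$. The events $\max_t\alpha_t>w$ and $\sigma Z_1<-w$ each have probability at most $\delta/4$. By (4) and Lemma 1, $|v^*-f^*|\le w+R$ with probability at least $1-\delta$. Finally, $|\theta|$ exceeds $a$ times its scale with probability $e^{-a}$. ∎

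The original statement has no factor $\sigma$ in the first term. For $\sigma\le1$ it follows from Theorem 4. For $\sigma>1$ it is false. To see this, take $N=1$, fix $\delta+e^{-a}<1$ and let $T\to\infty$. Then $\gamma_T=\frac12\log(1+T/\sigma^2)$, so $R\to0$ and the original bound is $(1+o(1))\sqrt{2\log T}$. But $\tilde v-f^*=\max_t\alpha_t+\theta$, and its ratio to $\sqrt{2\log T}$ tends to $\sigma$ in probability.

The two mechanisms use independent randomness. Intersecting the events of Theorems 1 and 3 therefore shows that the pair $(\tilde\lambda,\tilde v)$ is $(2\epsilon,2\delta)$-private under the prior.

## 4. Without observation noise

Section 3.1 uses only that $\mu_T(\lambda)$ is a conditional expectation of a standard normal variable. Theorems 1 and 2 and Corollary 1 hence hold for $\sigma=0$, with $q=0$ and the same proofs.

Kusner et al. also give two further algorithms for releasing the gain, one for exact observations and one for Lipschitz, convex losses. Those are separate results under different hypotheses, and we do not revisit them.

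## 5. Related work

The model, the algorithm and the guarantees are due to Kusner et al. (2015), and we know of no other proof of them. Later work changes the algorithm or the privacy model. Examples include outsourced optimization (Kharkovskii et al., 2020), local privacy (Zhou & Tan, 2020), private kernel approximations (Dubey, 2021) and private local search (Sopa et al., 2025). Maciazek (2026) bounds the worst-case sensitivity of a GP posterior mean when one observation is replaced. In the present setting, one record may alter every observation.

Two steps of Lemma 1 come from Srinivas et al. (2010, Lemmas 5.1, 5.3 and 5.4) and are reproved above. They are the union bound over upper confidence bounds and the bound on $\sum_ts_t^2$. Counting the rounds of large posterior variance is also an established device, known as the elliptical potential count (Gales et al., 2022; Flynn & Reeb, 2024).

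The probabilistic tools are classical. Inequality (3) is the standard fact that conditional expectation preserves sub-Gaussian bounds. The independence of the $Z_j$ is the optional skipping argument of Doob (1936). Definition 1 is modeled on random differential privacy (Hall et al., 2011), with the GP prior and observation noise in place of a distribution over records.

## 6. Conclusion

The hyper-parameter guarantees for private Bayesian optimization follow from Jensen's inequality applied to the posterior mean, with no analysis of the search. The guarantees for the validation gain follow by bounding the best observation above and below by Gaussian maxima. This establishes the sensitivity bound with its original constants for every horizon.

The first argument also shows that the known hyper-parameter bounds are of the same order as the prior's own tail bound. A natural next question is whether strong correlation between neighboring datasets gives a substantially smaller sensitivity for the posterior mean under adaptive sampling.
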